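# A Short Proof of the Oracle Property of Time-varying Forecast Combination

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Maung (2020) estimate time-varying weights for a large set of forecasts by a local linear Lasso followed by a group SCAD step. Their main result is that the estimator selects the relevant forecasts, is uniformly consistent and has the oracle limit law. In this paper, we give a short proof. Data reflection removes the slopes from both stages, and one maximal inequality then shows that the estimator equals oracle least squares with probability approaching one. The result holds as stated when the pseudodata obey the regression model, as the original proofs suppose. When the observed responses are copied instead, the selection claim and the limit law are false as stated, and the same proof gives corrected versions.

## 1. Introduction

Since Bates and Granger (1969), forecasters have pooled competing predictions and let the weights change over time. When there are many candidates, one must also decide which to keep. Chen and Maung (2020), henceforth CM, address both problems with a two-stage penalized estimator adapted from Li, Ke and Zhang (2015). Their main result is its oracle property, which consists of selection and uniform estimation consistency (their Theorem 2) and asymptotic normality (their Theorem 3). We refer throughout to the October 2020 version of CM. Their separate theorem on cross-validation in low dimension is not considered here.

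CM's proof follows Li et al. (2015). It first obtains a rate for the Lasso from a cone constraint and a local minimizer argument. It then introduces a penalized "biased oracle", obtains its rate by a second such argument, verifies the Karush–Kuhn–Tucker conditions, and compares the biased oracle with the unpenalized one. Levels and slopes are carried through every step. The score bound is left to an online appendix, the penalty estimates to Li et al. (2015), and normality to Cai (2007).

The shortest related argument that we know is due to Fan, Xue and Zou (2014), for constant coefficients and independent data. They show that the one-step estimator of Zou and Li (2008) equals the oracle if both the initial error and the gradient at the oracle are small. We use their idea. We also use the standard Lasso inequality with approximation error (Bickel, Ritov and Tsybakov, 2009; Bühlmann and van de Geer, 2011). Bodelet et al. (2026) give an inequality of that kind for a kernel Lasso at a fixed date.

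Three features make our proof short. First, reflection splits the loss exactly into a level part and a slope part. Half of the parameters, two of the four penalties and all conditions on them drop out. Second, one bound on the score controls the Lasso, the oracle and the gradient at the oracle. The rest of the selection proof is deterministic. It needs neither the biased oracle of CM nor the separate tail bound for the oracle gradient in Fan et al. (2014). Third, the oracle uses past data only, so a martingale central limit theorem applies directly, even if the number of relevant forecasts diverges.

The splitting also exposes a discrepancy: CM define the pseudodata in one way and compute with them in another. We treat both versions at once. For the version in their proofs, we obtain their two theorems over the whole stated range of dimensions and tuning parameters. For the version in their definition, we give counterexamples and prove corrected statements with no further assumption on the data.

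Section 2 describes the model and the pseudodata, and Section 3 reduces the estimator. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the appendix.

## 2. Nonparametric Forecast Combination

Let $X_t\in\mathbb R^{p_T+1}$ contain $p_T$ forecasts and a constant. The model is

$$
y_{t+1}=X_t^\top\beta_t+\varepsilon_{t+1},\qquad \beta_t=\beta(t/T). \tag{1}
$$

The coordinates are ordered so that $\beta_j(\cdot)\equiv0$ outside $S_0=\{1,\dots,d\}$, where $1\le d<p_T$ may grow with $T$. A superscript $o$ denotes restriction to $S_0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $|\cdot|_1$ for the $\ell_1$ norm.

For a kernel $k$ and a bandwidth $h$, put

$$
n=Th,\qquad m=\lfloor n\rfloor,\qquad u_i=i/n,\qquad w_i=2k(u_i)/n,\qquad i=1,\dots,m.
$$

At date $t$, the unavailable observation $t+i$ is replaced by the regressor $X_{t-i}$ and a pseudo-response $y^*_{ti}$. The local linear loss at level $a$ and slope $b$ is

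$$
L_t(a,b)=\sum_{i=1}^m\frac{w_i}{2}\Big\{\big[y_{t-i+1}-X_{t-i}^\top(a-\tfrac iTb)\big]^2+\big[y^*_{ti}-X_{t-i}^\top(a+\tfrac iTb)\big]^2\Big\}.
$$

One may reflect either the errors or the responses:

$$
\text{(E)}\quad y^*_{ti}=X_{t-i}^\top\beta_{t+i}+\varepsilon_{t-i+1},
\qquad\qquad
\text{(R)}\quad y^*_{ti}=y_{t-i+1}.
$$

Scheme (R) is the feasible one defined in Section 2 of CM. Scheme (E) is the idealization behind their proofs. Their Lemma 6 and the proof of their Proposition 2 apply (1) at every date in the window, while the factor 2 in their variance counts each error twice.

## 3. High-Dimensional Forecast Combination

The first stage minimizes $L_t(a,b)+\lambda_1|a|_1+\lambda_2|hb|_1$ for each $t=1,\dots,T$. Let $\tilde\beta_t$ be the level part of any minimizer. For a path such as $(\tilde\beta_t)_{t\le T}$, we use a capital letter for the history of one coordinate, as in $\tilde B_j=(\tilde\beta_{1j},\dots,\tilde\beta_{Tj})^\top$. Let $\tilde D_j$ be the norm of $\tilde B_j$ after centering at its time average.

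The second stage minimizes

$$
\sum_{t=1}^TL_t(a_t,b_t)+\sum_jp'_{\lambda_3}(\|\tilde B_j\|)\Big(\sum_ta_{tj}^2\Big)^{1/2}+\sum_jp'_{\lambda_4}(\tilde D_j)\Big(\sum_th^2b_{tj}^2\Big)^{1/2}.
$$

Here $p'_\lambda\ge0$ is the SCAD derivative of Fan and Li (2001). It equals $\lambda$ on $[0,\lambda]$ and vanishes on $[3.7\lambda,\infty)$. Let $(\hat\beta^h_t)$ be the level part of any minimizer, and let $\hat S=\{j:\hat B^h_j\ne0\}$.

Let $Z_t$ be the matrix with rows $\sqrt{w_i}X_{t-i}^\top$, and call its columns $Z_{tj}$. Define $e_t,r_t\in\mathbb R^m$ by

$$
e_{ti}=\sqrt{w_i}\,\varepsilon_{t-i+1},\qquad r_{ti}=\sqrt{w_i}\,X_{t-i}^\top\Delta_{ti},\qquad
\Delta_{ti}=\begin{cases}\frac12(\beta_{t-i}+\beta_{t+i})-\beta_t&\text{under (E)},\\ \beta_{t-i}-\beta_t&\text{under (R)},\end{cases}
$$

and set $Y_t=Z_t\beta_t+e_t+r_t$.

**Proposition 1.** *Under either scheme, $\tilde\beta_t$ minimizes $\|Y_t-Z_ta\|^2+\lambda_1|a|_1$, and $(\hat\beta^h_t)$ minimizes*

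$$
F(a_1,\dots,a_T)=\sum_t\|Y_t-Z_ta_t\|^2+\sum_jp'_{\lambda_3}(\|\tilde B_j\|)\Big(\sum_ta_{tj}^2\Big)^{1/2}.
$$

*The unpenalized local linear estimator $\hat\beta^u_t$ that knows $S_0$ minimizes $\|Y_t-Z_ta\|^2$ over vectors supported on $S_0$.*

We call $\hat\beta^u_t$ the oracle. By Proposition 1, the quantities $\lambda_2$, $\lambda_4$ and $\tilde D_j$ play no role in the estimated weights.

## 4. Asymptotic Analysis with High Dimension

We keep CM's labels and omit the parts of their assumptions that we do not need. Below, $C$ and $c$ are generic positive constants.

**Assumption A.1 (Mixing).** The process $(\varepsilon_{t+1},X_t^\top)$ is $\beta$-mixing, and $\sum_l l^4\beta^*(l)^{\delta/(1+\delta)}<\infty$ for some $\delta>0$.

**Assumption A.2 (Moments and smoothness).** (i) $EX_{tj}^4\le C$ for $j\le d$. (ii) Each $\beta_j(\cdot)$ is twice continuously differentiable.

**Assumption A.3 (Forecast error).** $E(\varepsilon_{t+1}\mid X_s,\varepsilon_s,\ s\le t)=0$.

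**Assumption A.4 (Kernel).** The kernel is a bounded symmetric density on $[-1,1]$.

**Assumption HD.1 (Moments).** (i) $M^o(t/T)=E(X^o_tX_t^{o\top})$ and $V^o(t/T)=E(\varepsilon_{t+1}^2X^o_tX_t^{o\top})$, where $M^o$ and $V^o$ have Lipschitz entries. (ii) $E|X_{tj}\varepsilon_{t+1}|^\psi\le C$ for all $t,j$ and a sufficiently large $\psi$.

**Assumption HD.2 (Restricted eigenvalues).** There are constants $\rho_1,\rho_2,\delta_0>0$ such that, with probability approaching one,

$$
\rho_1\|v\|^2\le\sum_iw_i\big\{(X_{t-i}^\top v_0)^2+u_i^2(X_{t-i}^\top v_1)^2\big\}\le\rho_2\|v\|^2
$$

for all $t$ and all $v=(v_0,v_1)$ in the cone $|v|_1\le2(1+\delta_0)(|v_0^o|_1+|v_1^o|_1)$.

**Assumption HD.3 (Rates and tuning parameters).**

(i) $p_T\asymp T^{\delta_1}$ and $h\asymp T^{-\delta_2}$, with $\delta_1\ge0$ and $0<\delta_2<1$, and

$$
dh^2/\lambda_1+d\lambda_1^2/h^2+d\lambda_1^{1/2}+(n^{-1}\log h^{-1})^{1/2}/\lambda_1\to0 .
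$$

(ii) $dh^2\asymp n^{-1/2}$, $\sqrt{Td}\,\lambda_1=o(\lambda_3)$ and $\lambda_3=o(\sqrt T)$.

(iii) $\min_{j\le d}\|B_j\|\ge b_\diamond\sqrt T$ for some $b_\diamond>0$.

The quadratic form in HD.2 is CM's, written out for reflected regressors. We make four points explicit that CM leave implicit.

- Mixing bounds, Lipschitz constants, bounds on $\beta_j'$ and $\beta_j''$, and the modulus of continuity of $\beta_j''$ are uniform in $T$ and in the coordinates.
- Since windows overhang the sample, the model and assumptions cover the dates $1-m,\dots,T$, and the functions are defined on a neighborhood of $[0,1]$.
- CM ask for a "sufficiently large" $\psi$ above a stated lower bound, without saying how large. Our proof uses $\psi\ge6+4\delta_1$.
- For the limit law only, $k$ is Riemann integrable, and $V^o(\tau)$, which the statement inverts, has eigenvalues bounded away from zero.

Scheme (R) needs one more restriction on the tuning parameter.

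**Assumption HD.4 (Scheme (R) only).** $\sqrt T\,dh^2/\lambda_1=o(\lambda_3)$.

Because $dh^2/\lambda_1\to0$, one can always choose $\lambda_3$ to satisfy both HD.3(ii) and HD.4. Put $\kappa_T=\sqrt d\,\lambda_1$ under (E) and $\kappa_T=dh^2/\lambda_1$ under (R).

**Theorem 1.** *Suppose that A.1–4 and HD.1–3 hold, and that HD.4 holds if scheme (R) is used. With probability approaching one, $\hat\beta^h_t=\hat\beta^u_t$ for all $t$. Moreover,*

$$
P(\hat S=S_0)\to1\qquad\text{and}\qquad\max_t\|\hat\beta^h_t-\beta_t\|=O_p(\kappa_T)=o_p(1).
$$

Under (E), this contains Theorem 2 of CM. For the limit law, let $\mu_l=\int|u|^lk(u)\,du$, $\nu_0=\int k^2(u)\,du$ and $\Omega^o(\tau)=2\nu_0M^o(\tau)^{-1}V^o(\tau)M^o(\tau)^{-1}$.

**Theorem 2.** *Suppose that the assumptions of Theorem 1 hold. Fix $\tau\in[0,1]$ and take dates $t=t_T$ with $|t-T\tau|\le1$. Let $A_T$ be $q\times d$ matrices, with $q$ fixed and $A_TA_T^\top\to G$. Then*

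$$
\sqrt{Th}\,A_T\,\Omega^o(\tau)^{-1/2}\big\{\hat\beta^{o,h}_t-\beta^o(\tau)-b_T\big\}\to^dN(0,G),
$$

*where*

$$
b_T=\begin{cases}\frac12h^2\mu_2\,\beta^{o\prime\prime}(\tau)&\text{under (E)},\\[2pt] (Z_t^{o\top}Z^o_t)^{-1}Z_t^{o\top}r_t=-h\mu_1\beta^{o\prime}(\tau)+o_p(\sqrt d\,h)&\text{under (R)}.\end{cases}
$$

Under (E), this is Theorem 3 of CM, and their $o_p(h^2)$ term may be taken to be zero. Under (R), the bias is of first order, as is familiar for reflection in density estimation (Schuster, 1985). If $d$ is fixed and $\beta^{o\prime}(\tau)\ne0$, the error then has exact order $h$, whereas CM's Theorem 3 would make it $O_p(h^2)$. That theorem is therefore false for (R).

The next result shows that their Theorem 2 also fails for (R) without HD.4. For fixed $d$, the threshold in HD.4 cannot be lowered in order.

**Proposition 2.** *Let $d=1$, $p_T=2$, $h=T^{-1/5}$ and $k\equiv1/2$. Let $\lambda_1=\lambda_2$ and $\lambda_3=\lambda_4$ satisfy HD.3(i)–(ii) and $\lambda_3=o(\sqrt T\,h^2/\lambda_1)$; for example, $\lambda_1=h^{3/2}$ and $\lambda_3=h\sqrt T$. There is a model satisfying all assumptions of CM's Theorem 2 for which $P(\hat S=S_0)\to0$ under (R).*

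## 5. Concluding Remarks

With reflected data, the two-stage local linear estimator is a Lasso followed by a weighted group Lasso on one-sided windows. Its oracle property follows from a score bound, elementary least squares inequalities and a martingale limit theorem. For the feasible scheme, the second penalty must dominate the effect of first-order smoothing error, and inference must allow for a bias of order $h$.

## Appendix A. Mathematical proofs

We use four classical facts. In the second and third, $\psi\ge2$ and the constants depend only on $\psi$.

1. *Blocking* (as in Yu, 1994). The joint law of $N$ blocks of a $\beta$-mixing process, separated by at least $\ell$ dates, is within $N\beta^*(\ell)$ of the product of their laws in total variation. This follows from the definition by induction and does not need stationarity.

2. *Burkholder (1973), with Minkowski's inequality.* Martingale differences $\xi_i$ satisfy $(E|\sum_i\xi_i|^\psi)^{2/\psi}\le C\sum_i(E|\xi_i|^\psi)^{2/\psi}$.

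3. *Fuk and Nagaev (1971).* For $x>0$, independent centered variables $U_b$ satisfy
$$
P\Big(\Big|\sum_bU_b\Big|>x\Big)\le Cx^{-\psi}\sum_bE|U_b|^\psi+2\exp\Big(-cx^2\Big/\sum_bEU_b^2\Big).
$$

4. *Martingale central limit theorem* (Hall and Heyde, 1980, Theorem 3.2 and the remarks after it). If a martingale difference array satisfies $E\max_i\xi_i^2\to0$ and $\sum_i\xi_i^2\to^p\sigma^2$ for a constant $\sigma^2\ge0$, then $\sum_i\xi_i\to^dN(0,\sigma^2)$.

Throughout, $T$ is large. Assumption HD.3(i) gives $n^{-1/2}=o(\lambda_1)$, $\lambda_1=o(h)$, $d^2\lambda_1\to0$ and $dh^2=o(\lambda_1)$. In particular $Th^3=nh^2\to\infty$, and hence

$$
n\ge T^{2/3},\qquad d^4=o(n),\qquad d^3h^2\to0. \tag{2}
$$

**Proof of Proposition 1.** Apply $x^2+y^2=\frac12(x+y)^2+\frac12(x-y)^2$ to each pair of residuals in $L_t$. Their sum does not involve $b$, and their difference does not involve $a$. Since $Y_{ti}=\sqrt{w_i}(y_{t-i+1}+y^*_{ti})/2$, we obtain

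$$
L_t(a,b)=\|Y_t-Z_ta\|^2+(\text{a function of }b\text{ alone}).
$$

The penalties separate in the same way. ∎

**Lemma 1.** *Under the assumptions of Theorem 1:*

*(i) $\max_{t,j}|Z_{tj}^\top e_t|=o_p(\lambda_1)$.*

*(ii) If $|t-T\tau|\le1$ and the $c_i$ are nonrandom with $|c_i|\le C/n$, then*

$$
\sum_{i=1}^mc_i\{X^o_{t-i}X_{t-i}^{o\top}-M^o(\tau)\}\quad\text{and}\quad\sum_{i=1}^mc_i\{\varepsilon_{t-i+1}^2X^o_{t-i}X_{t-i}^{o\top}-V^o(\tau)\}
$$

*are $o_p(d^{-1/2})$ in Frobenius norm.*

*Proof.* Cut the dates $1-m,\dots,T$ into consecutive blocks of length $\ell=\lceil n^{1/4}\rceil\ge T^{1/6}$, the last possibly shorter. Split each sum into its parts over odd and even blocks. Since $\beta^*$ is nonincreasing, A.1 gives $\beta^*(\ell)=o(\ell^{-5})$, so $(T/\ell)\beta^*(\ell)\to0$. By Fact 1, we may treat the blocks of one parity as independent, simultaneously for all $t$ and $j$. Each window meets at most $Cn/\ell$ blocks.

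(i) We have $Z_{tj}^\top e_t=\sum_iw_iX_{t-i,j}\varepsilon_{t-i+1}$ with $w_i\le C/n$. By A.3 and Fact 2, the contribution of one block is centered and has $L^\psi$ norm at most $C\sqrt\ell/n$. Fix $\eta>0$. By Fact 3, the sum over one parity exceeds $\eta\lambda_1$ in absolute value with probability at most

$$
C(\ell/n)^{\psi/2-1}(n\lambda_1^2)^{-\psi/2}+2\exp(-cn\lambda_1^2).
$$

This is $o(T^{-1-\delta_1})$, because $\ell/n\le2T^{-1/2}$, $\psi\ge6+4\delta_1$ and $n\lambda_1^2/\log T\to\infty$. Now sum over the $O(T^{1+\delta_1})$ pairs $(t,j)$.

(ii) The entries of $X^o_sX_s^{o\top}$ and $\varepsilon_{s+1}^2X^o_sX_s^{o\top}$ have bounded second moments. An entry of the sum over one parity therefore has variance at most $C(n/\ell)(\ell/n)^2\le Cn^{-3/4}$. Its mean is $O(h)$ by HD.1(i). The Frobenius norms are thus $O_p(dn^{-3/8}+dh)$, which is $o_p(d^{-1/2})$ by (2). ∎

**Proof of Theorem 1.** Define $\eta\in(0,\frac12)$ by $1-2\eta=1/(1+\delta_0)$. We work on the event where HD.2 holds and $2\max_{t,j}|Z_{tj}^\top e_t|\le\eta\lambda_1$. Its probability tends to one by Lemma 1(i). The argument on this event is deterministic.

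*Step 1: Columns and smoothing error.* For $j\ne1$, the sum and difference of the first and $j$th unit vectors lie in the cone. Hence $\|Z_{t1}\pm Z_{tj}\|^2\le2\rho_2$, and every column satisfies $\|Z_{tj}\|\le C$. By the triangle inequality, any vectors $\Delta_i$ supported on $S_0$ then satisfy

$$
\Big\{\sum_iw_i(X_{t-i}^\top\Delta_i)^2\Big\}^{1/2}\le Cd\max_{i,j}|\Delta_{ij}|. \tag{3}
$$

Let $\bar r=\max_t\|r_t\|$. Under (E), $\Delta_{ti}=O(h^2)$ coordinatewise, so $\bar r\le Cdh^2\le C\lambda_1$. Under (R), $\Delta_{ti}=-hu_i\beta'(t/T)+O(h^2)$ coordinatewise. Applying HD.2 with $v=(0,\beta'(t/T))$ to the first term and (3) to the second gives $\bar r\le C(\sqrt d\,h+dh^2)\le C\sqrt d\,h$. Since $\lambda_1\le h$, both cases yield

$$
\sqrt d\,\lambda_1+\bar r+\bar r^2/\lambda_1\le C\kappa_T,\qquad \sqrt T\kappa_T=o(\lambda_3). \tag{4}
$$

*Step 2: The Lasso.* Put $v=\tilde\beta_t-\beta_t$. Comparing the Lasso objective at $\tilde\beta_t$ and at $\beta_t$ gives

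$$
\|Z_tv\|^2\le2(e_t+r_t)^\top Z_tv+\lambda_1(2|v^o|_1-|v|_1).
$$

Now $2e_t^\top Z_tv\le\eta\lambda_1|v|_1$ and $2r_t^\top Z_tv\le2\bar r^2+\frac12\|Z_tv\|^2$, so

$$
\tfrac12\|Z_tv\|^2+(1-\eta)\lambda_1|v|_1\le2\bar r^2+2\lambda_1|v^o|_1.
$$

If $(v,0)$ lies in the cone, this gives $\frac12\rho_1\|v\|^2\le2\bar r^2+2\lambda_1\sqrt d\,\|v\|$. If not, then $2|v^o|_1<(1-2\eta)|v|_1$, and it gives $\eta\lambda_1|v|_1\le2\bar r^2$. In either case, (4) shows that $\|\tilde\beta_t-\beta_t\|\le C\kappa_T$.

It follows that $\max_j\|\tilde B_j-B_j\|\le C\sqrt T\kappa_T\le\lambda_3$. By HD.3(ii)–(iii), the weight $p'_{\lambda_3}(\|\tilde B_j\|)$ is exactly $0$ for $j\le d$ and exactly $\lambda_3$ for $j>d$.

*Step 3: The oracle.* Put $v=\hat\beta^u_t-\beta_t$, which is supported on $S_0$. The normal equations and HD.2 give

$$
\|Z_tv\|^2=(e_t+r_t)^\top Z_tv\le\big(\lambda_1\sqrt{d/\rho_1}+\bar r\big)\|Z_tv\|.
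$$

Therefore

$$
\sqrt{\rho_1}\,\|\hat\beta^u_t-\beta_t\|\le\|Z_tv\|\le C\kappa_T. \tag{5}
$$

Let $g_{tj}=Z_{tj}^\top(Y_t-Z_t\hat\beta^u_t)=Z_{tj}^\top(e_t+r_t-Z_tv)$. This vanishes for $j\le d$. For $j>d$, the Cauchy–Schwarz inequality gives $|g_{tj}|\le\lambda_1+C(\bar r+\|Z_tv\|)\le C\kappa_T$.

*Step 4: The second stage.* Take any perturbation $(v_t)$, with coordinate histories $V_j$. Steps 2 and 3 give

$$
\begin{aligned}
F\big((\hat\beta^u_t+v_t)_t\big)-F\big((\hat\beta^u_t)_t\big)
&=\sum_t\|Z_tv_t\|^2+\sum_{j>d}\Big\{\lambda_3\|V_j\|-2\sum_tg_{tj}v_{tj}\Big\}\\
&\ge\sum_t\|Z_tv_t\|^2+\big(\lambda_3-C\sqrt T\kappa_T\big)\sum_{j>d}\|V_j\|.
\end{aligned}
$$

By (4), this is positive if $V_j\ne0$ for some $j>d$. Otherwise it is at least $\rho_1\sum_t\|v_t\|^2$. So the oracle is the unique minimizer of $F$.

The uniform rate is now (5), and $\kappa_T\to0$ by HD.3(i). Finally, $\hat B^h_j=0$ for $j>d$, while $\|\hat B^h_j\|\ge(b_\diamond-C\kappa_T)\sqrt T>0$ for $j\le d$. ∎

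**Proof of Theorem 2.** By Theorem 1, it suffices to treat the oracle. We restrict all vectors and matrices to $S_0$, and drop the superscript $o$ and the argument $\tau$. With $\hat M=Z_t^\top Z_t$,

$$
\hat\beta^u_t-\beta_t=\hat M^{-1}Z_t^\top r_t+\hat M^{-1}Z_t^\top e_t.
$$

Also $\|\beta_t-\beta(\tau)\|\le C\sqrt d/T=o(n^{-1/2})$. Riemann sums give

$$
W:=\sum_iw_i\to1,\qquad\sum_iw_iu_i^l\to\mu_l,\qquad n\sum_iw_i^2\to2\nu_0.
$$

By Lemma 1(ii), $\|\hat M-WM\|=o_p(d^{-1/2})$. Then HD.2 places the eigenvalues of the nonrandom matrix $M$ in $[\rho_1/2,2\rho_2]$. Using Lemma 1(ii) again, we have, for $l=1,2$,

$$
\|\hat M^{-1}-(WM)^{-1}\|=o_p(d^{-1/2}),\qquad\Big\|\hat M^{-1}\sum_iw_iu_i^lX_{t-i}X_{t-i}^\top-\mu_lI\Big\|=o_p(1). \tag{6}
$$

*The bias.* Under (E), $\Delta_{ti}=\frac12h^2u_i^2\beta''+o(h^2)$, uniformly in $i$ and in the coordinates. Apply (6) to the leading term. To the remainder, apply (3) and $\|\hat M^{-1}Z_t^\top\|\le\rho_1^{-1/2}$. This gives

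$$
\hat M^{-1}Z_t^\top r_t=\tfrac12h^2\mu_2\beta''+o_p(dh^2),
$$

and the error is $o_p(n^{-1/2})$ by HD.3(ii). Under (R), $\Delta_{ti}=-hu_i\beta'+O(h^2)$. The same argument gives $b_T=-h\mu_1\beta'+o_p(\sqrt d\,h)+O_p(dh^2)$, and $dh^2=o(\sqrt d\,h)$.

*The stochastic term.* By A.3, $E\|\sqrt n\,Z_t^\top e_t\|^2\le Cd$. Hence (6) gives

$$
\sqrt n\,\hat M^{-1}Z_t^\top e_t=\sqrt n\,(WM)^{-1}Z_t^\top e_t+o_p(1).
$$

Since $\|A_T\|$ and $\|\Omega^{-1/2}\|$ are bounded, the $o_p(1)$ errors remain negligible after normalization.

Fix $x\in\mathbb R^q$ and set $z=M^{-1}\Omega^{-1/2}A_T^\top x$, so that $\|z\|\le C$. It remains to find the limit of $\sum_i\xi_i$, where $\xi_i=\sqrt n\,w_i\,z^\top X_{t-i}\varepsilon_{t-i+1}$. Taken in time order, the $\xi_i$ are martingale differences. By HD.1(ii) and (2), $\sum_iE\xi_i^4\le Cd^2/n\to0$, so $E\max_i\xi_i^2\to0$. Lemma 1(ii) with $c_i=nw_i^2$ gives

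$$
\sum_i\xi_i^2=\Big(n\sum_iw_i^2\Big)z^\top Vz+o_p(1)\to^px^\top Gx,
$$

because $2\nu_0z^\top Vz=x^\top A_TA_T^\top x$. Fact 4 and the Cramér–Wold device complete the proof. ∎

**Proof of Proposition 2.** Put $\theta=10\lambda_1/h\to0$. Take independent standard normal errors and

$$
X_s=\big(1,\ \theta\cos(2\pi s/m),\ \theta\sin(2\pi s/m)\big)^\top,\qquad\beta(\tau)=(1+\tau,0,0)^\top.
$$

The mixing, moment and smoothness assumptions are immediate, also in CM's original form. The quadratic form in HD.2 converges to $v_{0,1}^2+v_{1,1}^2/3$, uniformly in $t$ and in unit vectors $v$. Unit vectors in the cone have $|v_{0,1}|+|v_{1,1}|\ge1/(2+2\delta_0)$, so HD.2 holds. Both $\|B_1\|$ and its centered version are of order $\sqrt T$, as CM require. Their further condition $h^{-1/2}\{(\log h^{-1})^{1/2}+d^{1/2}\}=o(\lambda_3)$ follows from HD.3(i)–(ii).

Here $w_i=1/n$ and each window is a full period, so

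$$
Z_t^\top Z_t=(m/n)\operatorname{diag}(1,\theta^2/2,\theta^2/2).
$$

Both stages therefore separate across coordinates. Let $c_{tj}=Z_{tj}^\top Y_t$ and $\zeta=\exp(-2\pi\sqrt{-1}/m)$. We have $\sum_{i=1}^m\zeta^i=0$ and $|\sum_{i=1}^mi\zeta^i|=m/\{2\sin(\pi/m)\}$. With Lemma 1(i), this gives, uniformly in $t$,

$$
(c_{t2}^2+c_{t3}^2)^{1/2}=\frac{\theta m}{2nT\sin(\pi/m)}+o_p(\lambda_1)=\Big(\frac5\pi+o_p(1)\Big)\lambda_1.
$$

Since $5/\pi>\sqrt2$, with probability approaching one every $t$ has some $j\in\{2,3\}$ with $|c_{tj}|\ge\lambda_1$. For that $j$, soft thresholding gives

$$
|\tilde\beta_{tj}|=\frac{|c_{tj}|-\lambda_1/2}{\|Z_{tj}\|^2}\ge\frac{\lambda_1}{\theta^2}=\frac{h^2}{100\lambda_1}.
$$

Hence some $j\in\{2,3\}$ has $\|\tilde B_j\|\ge\sqrt{T/2}\,h^2/(100\lambda_1)\ge3.7\lambda_3$. This coordinate is unpenalized in the second stage, so $\hat\beta^h_{tj}=c_{tj}/\|Z_{tj}\|^2$. That value is nonzero whenever $\tilde\beta_{tj}$ is, and so $j\in\hat S\setminus S_0$. ∎
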